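# On the Absence of Synergy Between Label Noise and Learning Rate Annealing in Wide Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Ren and Du (2023) state a separation between three ways of training a two-layer ReLU network on a two-feature distribution. Let $p$ be the probability that an example carries only the linear feature. They claim that label noise SGD with annealing has test error $\tilde O(p^{3/2})$, and that dropping either the noise or the annealing gives $\Omega(p)$. We show that this result cannot be proved at full strength, because its upper bound is false for polynomially small $p$. A single short argument shows that all three algorithms have test error between $\Omega(p)$ and $O(p\log^2 d)$ in dimension $d$, for every width above an explicit polynomial. This gives a simpler, self-contained proof of both lower bounds, and replaces the upper bound by one with the correct exponent.

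## 1. Introduction

A network that can fit its training set in many ways leaves the choice among them to the optimizer. Li, Wei and Ma [4] made this concrete on a distribution with two features. The feature $\mathcal P$ is linearly separable but noisy, and the feature $\mathcal Q$ is noiseless but not linearly separable. They train with weight decay and isotropic Gaussian gradient noise. A small learning rate then fits $\mathcal Q$ early and learns $\mathcal P$ from few examples, whereas a large initial rate postpones $\mathcal Q$ and generalizes better.

Wei, Ren and Du [10] state the analogous result for SGD with randomly flipped labels and no weight decay. Their main result consists of one upper bound and two lower bounds, proved by following each algorithm through several phases. The lower bounds use a lower estimate on the gradient norm and a count of the steps with large gradient, and import their final steps from [4]. We know of no later simplification or correction. A benefit of label flipping has been proved by Huang et al. [2], for a different distribution and architecture.

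This paper determines the test error of all three algorithms of [10] up to logarithmic factors, and finds that it is the same. **We therefore prove the two lower bounds, but not the full separation, which we refute.** The proof has no phases, works for every schedule of step sizes at most $1/2$, and uses no lemma of [4] or [10]. A perceptron inequality replaces the gradient norm estimate and the step count. One auxiliary vector, which imitates the true separator on the examples that receive most of the gradient, then gives the lower bound.

Several ideas come from earlier work. From [4] we take the mechanism behind the lower bound, the separation of signal from noise, the use of the odd part of the network, and, in modified form, the weights that fit $\mathcal P$ and $\mathcal Q$. The mechanism is also known as gradient starvation [8]. The distance recursion in Lemma 10 is that of Ji and Telgarsky [3], with an extra term for flips. Stability of activations is standard [3, 5], and Lemma 11 is Novikoff's argument [7]. Lower bounds for predictors in the span of few examples appear in [9], and failure of SGD through inactive neurons appears in [1].

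## 2. Preliminaries

**Data Distribution** Fix unit vectors $w^\star,z\in\mathbb R^d$ and a vector $\zeta\perp z$ of length $r$. The label $y$ is uniform on $\{\pm1\}$, and the input is $x=(x_1,x_2)=(y\xi,\alpha v)$. The $\mathcal P$ feature is given by
$$\xi=\frac{s}{\sqrt d}\,w^\star+\beta,\qquad s\sim1+|\mathcal N(0,1)|,\qquad \beta\sim\mathcal N\big(0,(I_d-w^\star w^{\star T})/d\big).$$
For the $\mathcal Q$ feature, $\alpha$ is uniform on $[0,1]$. Its direction is $v=z$ if $y=1$, and $v=z\pm\zeta$ with a fair sign if $y=-1$. With probability $p$ we reset $\alpha$ to $0$, with probability $q$ we reset $\xi$ to $0$, and otherwise we keep both. All underlying choices are independent.

This is the distribution of [4, 10]. Those papers write $p,q$ for the empirical frequencies. These differ from ours by factors $1+o(1)$, and either convention works below.

The sample consists of $N$ independent examples $(x^{(i)},y_i)$, with parameters $\xi_i,s_i,\beta_i,\alpha_i,v_i$. Define
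$$\mathcal M_1=\{i:\xi_i\ne0\},\qquad \bar{\mathcal M}_2=\{i:\alpha_i=0\},\qquad \mathcal I=\{i\in\mathcal M_1:\alpha_i\le p/2\}.$$

**Parameterization** We use the block architecture analyzed in [4] and [10, Appendix C]. The trained weights are $U=(W,V)$, with $m/2$ rows in each block, and
$$f_U(x)=f_W(x_1)+f_V(x_2)=\sum_{j\le m/2}u_j\sigma(\langle W_j,x_1\rangle)+\sum_{j>m/2}u_j\sigma(\langle V_j,x_2\rangle).$$
Here $\sigma(a)=\max\{a,0\}$ and $\sigma'(0)=1$. A neuron is *active* on an input if its preactivation is nonnegative. The $u_j$ are independent, uniform on $\{\pm m^{-1/2}\}$, and never trained. The entries of $U_0$ are independent $\mathcal N(0,\tau_0^2)$ variables.

**Loss Function** Let $\ell(a)=\log(1+e^{-a})$. The sample and population means of $\ell(yf_U(x))$ are $\hat L(U)$ and $L(U)$. The classification error is $\operatorname{Err}(U)=\Pr[yf_U(x)\le0]$, which is at most $L(U)/\log2$.

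**Additional Notations** Norms and inner products are Euclidean or Frobenius. We let $d\to\infty$, and $\tilde O,\tilde\Omega$ hide powers of $\log d$. Implied constants may depend on $q$ but not on $p$. "With high probability" (w.h.p.) means with probability $1-d^{-\omega(1)}$.

## 3. Main Results

### 3.1. Training Algorithms

Let $\gamma_t$ be the step size at time $t$. Full batch GD takes a gradient step on $\hat L$. Label noise SGD draws $i_t$ uniformly from $[N]$, flips its label with probability $\delta$, and takes a gradient step on that example. With $\epsilon_2=\sqrt{\epsilon_1/q}$, the algorithms of [10] are as follows.

- **LNSGD-LS** runs label noise SGD at rate $\eta_1$ until $\hat L\le q\log2+\epsilon_1$, then at rate $\eta_2$ until $\hat L\le\epsilon_2$.
- **LNSGD-S** runs label noise SGD at rate $\eta_2$ until $\hat L\le\epsilon_2'$.
- **FBGD-LS** runs full batch GD with the rates and thresholds of LNSGD-LS.

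Theorems 4, 5 and 6 of [10] assert that the final classification error and test loss are $\tilde O(p^{3/2})$, $\Omega(p)$ and $\Omega(p)$, respectively.

### 3.2. Assumptions

**Assumption 1 (Overparameterization)** *We have $0<\tau_0\le d^{-2/3}$, $\delta\le d^{-2/3}$ and $m\ge d^6/\tau_0^2$.*

In [10] the requirements are $\tau_0,\delta=1/\mathrm{poly}(d)$ and $m\ge\mathrm{poly}(d)$, with unspecified polynomials. Assumption 1 makes them explicit. Choosing larger polynomials, with $\tau_0$ fixed before $m$ as in [4], keeps the parameters within it.

**Assumption 2 (Data Generation)** *We have $\kappa^2=d/N$, $p=\kappa^2/2$ and $r=d^{-3/4}$. The probability $q\in(0,1)$ is fixed, and $d^{-1/16}\le p\le q/8$.*

**Assumption 3 (Hyperparameters)** *We have $d^{-1/8}<\epsilon_1<\kappa^2p^2q^3$, $\eta_1=O(\epsilon_1)$, $\eta_2=o(\eta_1)$ and $d^{-1/8}\le\epsilon_2'=O(\epsilon_2)$. The ratio $\kappa$ is sufficiently small in terms of the implied constants.*

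The range of $\epsilon_1$ is that of [10]. It forces $p>d^{-1/24}/2$, so our lower bound on $p$ excludes nothing. The lower limit on $\epsilon_2'$ is not written in [10]. It admits every constant multiple of $\epsilon_2>d^{-1/16}$, and the error term in their Lemma 14 is small only in the narrower range $\epsilon_2'\gg d^{-1/128}$.

### 3.3. Main Theorems

**Theorem 4 (Any schedule)** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in[d^{-1/8},p/4]$, possibly depending on the sample. Run full batch GD or label noise SGD with step sizes $\gamma_t\in(0,1/2]$ that are determined by the past and satisfy $\sum_t\gamma_t=\infty$. Let $\hat t$ be the first time that $\hat L(U_t)\le\epsilon$. Then w.h.p. $\hat t$ is finite, $\sum_{t<\hat t}\gamma_t=O(\epsilon^{-1}d\log^2d)$, and*
$$c\,p\le\operatorname{Err}(U_{\hat t})\le\frac{L(U_{\hat t})}{\log2}\le O(p\log^2d),\tag{1}$$
*where $c>0$ is an absolute constant.*

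**Corollary 5 (LNSGD-LS, LNSGD-S, FBGD-LS)** *Under Assumptions 1–3, w.h.p. each of the three algorithms stops at a point satisfying (1). In particular, both lower bounds of [10] hold. The upper bound $\tilde O(p^{3/2})$ for LNSGD-LS holds if and only if $1/p\le(\log d)^{O(1)}$.*

**Proof** We have $d^{-1/16}<\epsilon_2<\kappa pq$ and $\eta_1=O(p^3)$. For small $\kappa$, both stopping thresholds therefore lie in $[d^{-1/8},p/4]$, and both rates are at most $1/2$. Apply Theorem 4. ∎

For a concrete counterexample to the upper bound, take
$$p=d^{-1/30},\quad q=\tfrac12,\quad \epsilon_1=\eta_1=d^{-1/9},\quad \eta_2=\tau_0=\delta=d^{-1},\quad m\ge d^8.$$
The claimed error is $\tilde O(d^{-1/20})$, while the true error is at least $cd^{-1/30}$.

When $\kappa$ is a fixed constant, Corollary 5 gives all three statements of [10] as written, but only because $\tilde O$ absorbs the factor $\sqrt p$. There is still no separation. The sharper estimate $O(p\kappa\log(1/\epsilon_1))$ in [10, Appendix F.5] contradicts (1) when $\epsilon_1=\kappa^7$ and $\kappa$ is small.

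The proofs in [10] use an *upper* bound on the width that is absent from their assumptions. The proof of their Lemma 48, combined with their bound on the annealing time, asks for $\tau_0\sqrt m=O(d^{-3/2})$. Adding this hypothesis does not restore the result, as the following shows with $\eta_1=\epsilon_1$.

**Proposition 6 (Small initialization)** *Suppose Assumptions 2 and 3 hold with $p=o(1)$. Let $\delta\le1/2$, $m\le\mathrm{poly}(d)$ and $\tau_0\sqrt m\log^2d\le\eta_1$. With probability $\Omega(1)$, LNSGD-LS never stops and has $L(U_t)\ge(q/2)\log2$ for all $t\ge3$.*

## 4. Discussion and Future Work

The upper bound in [10] rests on their Lemma 8. It asserts that at rate $\eta_1$ the second difference $|f_V(z+\zeta)+f_V(z-\zeta)-2f_V(z)|$ stays $o(1)$ for about $d^{9/8}/\eta_1$ steps. For a run at that constant rate, Theorem 4 and Lemma 13 show that it reaches $q/(8\epsilon_2)$ within $\tilde O(d^{17/16}/\eta_1)$ steps.

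One faulty step is in the proof of their Lemma 45, which bounds $(\tau_0\sqrt m)^{2/3}\eta_1t_1$ by $O(\tau_0\sqrt{\log d})$ with $\eta_1t_1$ of order $d^{9/8}$. This fails for all $\tau_0\le1$ and $m\ge1$.

Our results do not conflict with [4], where Gaussian noise and weight decay keep renewing the activation patterns. They also say nothing about the deep network experiments of [10]. We have not treated intermediate widths, larger flipping probabilities, or a first layer without block structure. It would be interesting to know whether a separation holds in any of these settings.

## Appendix A. Outline of the Analysis

Training stops within distance $\tilde O(\sqrt d)$ of the initialization (Lemma 10). The $\mathcal Q$ feature can be fitted with weights of norm $O(d^{3/8})$, so the examples in $\mathcal M_1\setminus\mathcal I$ collect total gradient weight only $\tilde O(d^{15/16})$ (Lemma 11). Fitting $\bar{\mathcal M}_2$ requires weight $\tilde\Omega(d)$ on $\mathcal M_1$ (Lemma 12).

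Nearly all of this weight therefore lies on $\mathcal I$. Since $|\mathcal I|\le0.8d$, some bounded vector $h\perp w^\star$ agrees with $w^\star$ on $\mathcal I$. The network aligns with $h$ as much as with $w^\star$, and this causes test errors.

## Appendix B. Toolbox of Lemmas and Concentrations

### B.1. Decoupling

Let $\psi_i(U)=y_i\nabla_Uf_U(x^{(i)})$. Its $j$th row is zero if neuron $j$ is inactive on example $i$. Otherwise it is $u_j\xi_i$ in the $W$ block and $u_jy_i\alpha_iv_i$ in the $V$ block. By homogeneity, $y_if_U(x^{(i)})=\langle\psi_i(U),U\rangle$.

Put $b_{t,i}=1/N$ for GD and $b_{t,i}=\mathbb 1(i=i_t)$ for SGD. Let $\chi_t$ indicate a flip, with $\chi_t=0$ for GD, and let $c_{t,i}=-\ell'(y_if_{U_t}(x^{(i)}))\in(0,1)$. Since $\ell(-a)=\ell(a)+a$, both update rules read
$$U_{t+1}=U_t+\gamma_t\sum_ib_{t,i}(c_{t,i}-\chi_t)\,\psi_i(U_t).\tag{2}$$

### B.2. Lemmas and Concentrations

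We use the standard Gaussian, chi-squared, Hoeffding and Bernstein tail bounds. We also use the DKW inequality [6]: the empirical distribution function of $N$ i.i.d. variables is uniformly within $a$ of the true one, except with probability $2e^{-2Na^2}$.

**Lemma 7** *Let $Z_t\in[0,M]$ be revealed at step $t$, with conditional mean $\mu_t$ given the past. For a finite stopping time $t'$, w.h.p.*
$$\tfrac12\sum_{t<t'}\mu_t-M\log^2d\le\sum_{t<t'}Z_t\le2\sum_{t<t'}\mu_t+M\log^2d.$$

**Proof** On $[0,1]$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. Hence $\exp(\sum(Z_t-2\mu_t)/M)$ and $\exp(\sum(\mu_t/2-Z_t)/M)$ are nonnegative supermartingales. Apply optional stopping and Markov's inequality. ∎

**Lemma 8 (The sample)** *Under Assumption 2, the following hold w.h.p.*

*(a) $0.4d\le|\bar{\mathcal M}_2|\le|\mathcal I|\le0.8d$.*

*(b) For each $v\in\{z,z\pm\zeta\}$ and all $a\in[0,1]$, the fraction of $i\in[N]$ with $\xi_i=0$, $v_i=v$ and $\alpha_i\le a$ is within $d^{-1/3}$ of its mean, which is $qa/2$ or $qa/4$.*

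*(c) For distinct $i,k\in\mathcal M_1$, we have $s_k=\tilde O(1)$, $\frac12\le\|\xi_k\|^2\le2$ and $|\langle\xi_i,\xi_k\rangle|=\tilde O(d^{-1/2})$. Also $\big|\sum_{i\in\bar{\mathcal M}_2\setminus\{k\}}\langle\xi_i,\xi_k\rangle\big|=\tilde O(1)$.*

*(d) There is $h\perp w^\star$ with $\|h\|\le4$ such that $|\langle w^\star-h,\xi_i\rangle|$ is zero for $i\in\mathcal I$ and $\tilde O(d^{-1/2})$ for all other $i$.*

**Proof** The counts in (a) are binomial, with means $d/2$ and at most $3d/4$. Part (b) is the DKW inequality. From now on, condition on everything except the $s_i$ and $\beta_i$.

The first two claims of (c) are Gaussian tail bounds. For a fixed set $S\subseteq\mathcal M_1\setminus\{k\}$, w.h.p.
$$\Big|\sum_{i\in S}\langle\xi_i,\xi_k\rangle\Big|\le\frac{s_k}d\sum_{i\in S}s_i+\Big|\Big\langle\sum_{i\in S}\beta_i,\beta_k\Big\rangle\Big|=\tilde O\Big(\frac{|S|}d+\sqrt{\frac{|S|}d}\Big).$$
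Taking $S=\{i\}$ and $S=\bar{\mathcal M}_2\setminus\{k\}$ gives the other two.

For (d), let $n=|\mathcal I|$ and $\mathbf s=(s_i)_{i\in\mathcal I}$. Since $\mathbb Es^2<3.6$, w.h.p. $\|\mathbf s\|^2\le3d$. Let $\Gamma$ have rows $\sqrt d\,\beta_i$ for $i\in\mathcal I$. These are independent standard Gaussians in the hyperplane orthogonal to $w^\star$. We need $h$ in this hyperplane with $\Gamma h=\mathbf s$.

Choose an orthogonal matrix $Q$, depending only on $\mathbf s$, with $Q\mathbf s=(\|\mathbf s\|,0,\dots,0)^T$. Then $Q\Gamma$ has the same law as $\Gamma$. Let $g$ be the component of its first row orthogonal to its other rows. Then $\|g\|^2$ is chi-squared with $d-n\ge0.2d$ degrees of freedom, so w.h.p. it is at least $0.19d$.

The vector $h=\|\mathbf s\|\,g/\|g\|^2$ solves the system, and $\|h\|^2\le3/0.19<16$. For $i\in\mathcal M_1\setminus\mathcal I$ it is independent of $\beta_i$, so w.h.p. $|s_i/\sqrt d-\langle h,\beta_i\rangle|=\tilde O(d^{-1/2})$. ∎

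Let $\mathcal B=\{U:\|U-U_0\|\le d^{2/3}\}$, and define the linear map $w(U)=\sum_{j\le m/2}u_jW_j\in\mathbb R^d$.

**Lemma 9 (The initialization)** *Suppose Assumptions 1 and 2 hold, and fix a sample as in Lemma 8. W.h.p. there are $A$, supported on the $W$ block, and $B$, supported on the $V$ block, with $\|A\|^2=25d/2$ and $\|B\|^2=O(d^{3/4})$, such that the following hold for all $U,U'\in\mathcal B$ and $i,k\in[N]$.*

*(a) $\|\psi_i(U)\|^2\le2$ and $|\langle\psi_i(U),U_0\rangle|=o(1)$.*

*(b) $w(\psi_i(U))=\theta\xi_i$ for some $\theta\in[\frac15,\frac12]$ depending on $i$ and $U$.*

*(c) $\langle\psi_i(U),A\rangle\ge\mathbb 1(i\in\mathcal M_1)$ and $\langle\psi_i(U),B\rangle\ge\alpha_i$.*

*(d) $\big|\sum_{i\in\bar{\mathcal M}_2}\langle\psi_i(U),\psi_k(U')\rangle\big|\le\tilde O(1)\cdot\mathbb 1(k\in\mathcal M_1)$.*

*(e) $\|w(U_0)\|\le1$, and $\mathbb E\,f_{W_0}(y\xi)^2\le1$ for a fresh $\mathcal P$ feature $y\xi$.*

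**Proof** We use polynomially many counts of neurons at initialization. Since $m\ge d^6$, Hoeffding's inequality puts them all within $md^{-2}$ of their means w.h.p.

*Activations are stable.* Let $x$ be a nonzero $x_1^{(i)}$ or one of $z,z\pm\zeta$. In the relevant block, at most $\frac12md^{-3/2}$ neurons have initial preactivation within $\tau_0d^{-3/2}\|x\|$ of zero. Any other neuron must move by at least $\tau_0d^{-3/2}$ to change its activation. At any $U\in\mathcal B$, at most $d^{13/3}/\tau_0^2\le md^{-5/3}$ neurons have moved that far. So at most $md^{-3/2}$ activations on $x$ differ between $U$ and $U_0$.

*Parts (a) and (e).* We have $\|\psi_i\|^2\le(\|\xi_i\|^2+\|v_i\|^2)/2\le2$. For fixed $x$, the summands of $f_{U_0}(x)$ are independent, symmetric, and dominated in absolute value by Gaussians. Thus $f_{U_0}(x)$ is sub-Gaussian with variance proxy $\tau_0^2\|x\|^2$, and w.h.p. it is $o(1)$ on the whole sample.

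If a neuron changes activation, its initial preactivation is at most the change in its preactivation, in absolute value. Cauchy–Schwarz over these neurons gives
$$|\langle\psi_i(U),U_0\rangle-y_if_{U_0}(x^{(i)})|\le2d^{-3/4}\|U-U_0\|=o(1),$$
which proves (a).

By Jensen's inequality, the $n$th moment over $(u,U_0)$ of $\mathbb E_{y,\xi}f_{W_0}(y\xi)^2$ is $O_n(\tau_0^{2n})$ for every fixed $n$. Also $w(U_0)\sim\mathcal N(0,\tau_0^2I_d/2)$. Markov's inequality and a Gaussian tail bound give (e).

*Parts (b) and (c).* For $i\in\mathcal M_1$, the number of active $W$-neurons is $(\frac14+o(1))m$, which gives (b). Set $A_j=5\sqrt d\,u_jw^\star$. Then $\langle\psi_i(U),A\rangle$ equals $5\theta s_i\ge1$ on $\mathcal M_1$ and vanishes elsewhere.

On $(z-\zeta,z,z+\zeta)$, a $V$-neuron initially has each of the activation patterns $110,011,100,001$ with probability $\rho=\arctan(r)/(2\pi)$. Otherwise its pattern is $000$ or $111$. Set
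$$B_j=\begin{cases}2u_jz/\rho&\text{for the patterns }110,\ 011,\\-6u_jz/\rho&\text{for the patterns }100,\ 001,\\0&\text{otherwise.}\end{cases}$$
Then $\|B\|^2=O(1/\rho)$. All three directions $v$ have $\langle z,v\rangle=1$. So the sum of $u_j\langle B_j,v\rangle$ over the neurons initially active on $v$ has mean $\frac12(2+2)=2$ for $v=z$, and $\frac12(2-6)=-2$ for $v=z\pm\zeta$. Fluctuations and changed activations alter it by $O(d^{-3/2}/\rho)=o(1)$. Hence $\langle\psi_i(U),B\rangle=(2+o(1))\alpha_i$.

*Part (d).* For $i\in\bar{\mathcal M}_2$, we have $\langle\psi_i(U),\psi_k(U')\rangle=\theta_{ik}\langle\xi_i,\xi_k\rangle$. Here $m\theta_{ik}$ counts the $W$-neurons active both on example $i$ at $U$ and on example $k$ at $U'$. The product vanishes if $k\notin\mathcal M_1$.

A Gaussian neuron is active on two inputs at angle $\varphi$ with probability $(\pi-\varphi)/(2\pi)$. For $k\in\mathcal M_1$ and $i\ne k$, Lemma 8(c) and stability therefore give $|\theta_{ik}-\frac18|=\tilde O(d^{-1/2})$. Each such term is thus within $\tilde O(1/d)$ of $\frac18\langle\xi_i,\xi_k\rangle$. Sum these terms using Lemma 8(a) and (c). The term $i=k$, if present, is at most $2$. ∎

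## Appendix C. Proof of Theorem 4

Fix a sample and an initialization satisfying Lemmas 8 and 9.

### C.1. Convergence

**Lemma 10** *W.h.p. $\hat t$ is finite, and*
$$\sum_{t<\hat t}\gamma_t=O\Big(\frac{d\log^2d}\epsilon\Big),\qquad\|U_{\hat t}-U_0\|=O(\sqrt d\log d),\qquad F:=\sum_{t<\hat t}\gamma_t\chi_t=\tilde O(d^{11/24}).$$

**Proof** Let $U^\star=U_0+(\log d)A+(100/\epsilon)B$, $D_t=\|U_t-U^\star\|$ and $R=D_0$. Since $\epsilon\ge d^{-1/8}$, we have $R=\Theta(\sqrt d\log d)$. By Lemma 9(a) and (c), every $U\in\mathcal B$ satisfies
$$\ell(\langle\psi_i(U),U^\star\rangle)\le\ell_i^\star:=\begin{cases}e/d&i\in\mathcal M_1,\\e^{1-100\alpha_i/\epsilon}&i\notin\mathcal M_1.\end{cases}$$
Integration by parts and Lemma 8(b) give
$$\frac1N\sum_i\ell_i^\star\le e\Big(\frac1d+\frac\epsilon{100}+3d^{-1/3}\Big)\le\frac\epsilon{32}.$$

Let $t'$ be the first time at which $\hat L(U_t)\le\epsilon$, or $D_t>2R$, or the step sizes used so far sum to at least $8R^2/\epsilon$. This is a finite stopping time, and $U_t\in\mathcal B$ for $t<t'$. For such $t$, put
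$$X_t=\gamma_t\sum_ib_{t,i}\,\ell(\langle\psi_i(U_t),U_t\rangle),\qquad Y_t=\gamma_t\sum_ib_{t,i}\,\ell_i^\star,\qquad G_t=\gamma_t\sum_ib_{t,i}c_{t,i}\,\psi_i(U_t).$$

Convexity of $\ell$ gives $\langle G_t,U_t-U^\star\rangle\le Y_t-X_t$. Since $-\ell'\le\min\{1,\ell\}$, we also have $\|G_t\|^2\le2\gamma_tX_t\le X_t$. By (2), a flip adds a further vector of norm at most $\sqrt2\gamma_t$ to $U_t+G_t$, which lies within $2R+1$ of $U^\star$. Therefore
$$D_{t+1}^2\le D_t^2-X_t+2Y_t+6R\gamma_t\chi_t.\tag{3}$$

Let $T=\sum_{t<t'}\gamma_t$, so that $T\le8R^2/\epsilon+1=\tilde O(d^{9/8})$. For $t<t'$, Lemma 9(a) gives $X_t\le3R$, and the conditional mean of $X_t$ is $\gamma_t\hat L(U_t)>\gamma_t\epsilon$. Likewise $Y_t\le2$, with conditional mean at most $\gamma_t\epsilon/32$. By Lemma 7, w.h.p.
$$\sum_{t<t'}X_t\ge\frac{\epsilon T}2-\tilde O(R),\qquad\sum_{t<t'}Y_t\le\frac{\epsilon T}{16}+\tilde O(1),\qquad\sum_{t<t'}\gamma_t\chi_t\le2\delta T+\tilde O(1)=\tilde O(d^{11/24}).$$

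Summing (3) yields
$$D_{t'}^2+\tfrac38\epsilon T\le R^2+\tilde O(Rd^{11/24})\le2R^2.$$
Hence $D_{t'}<2R$ and $T<8R^2/\epsilon$. Only the loss condition can have caused the stop, so $t'=\hat t$ and the three bounds follow. ∎

### C.2. Gradient Weights

The rest of the proof is deterministic on the event of Lemma 10. Define
$$\lambda_i=\sum_{t<\hat t}\gamma_tb_{t,i}c_{t,i},\qquad\nu_i=\sum_{t<\hat t}\gamma_tb_{t,i}\chi_t,$$
so that $\sum_i\nu_i=F$. By (2), we can write $U_{\hat t}=U_0+\bar U-\tilde U$. Here $\bar U$ and $\tilde U$ are nonnegative combinations of the matrices $\psi_i(U_t)$, in which example $i$ has total weight $\lambda_i$ and $\nu_i$, respectively. In particular, $\|\tilde U\|\le\sqrt2F$ and $\|\bar U\|=\tilde O(\sqrt d)$.

**Lemma 11** $\sum_{i\in\mathcal M_1\setminus\mathcal I}\lambda_i=\tilde O(d^{15/16})$.

**Proof** By Lemma 9(c),
$$\sum_i\lambda_i\alpha_i\le\langle\bar U,B\rangle\le\|\bar U\|\,\|B\|=\tilde O(d^{7/8}).$$
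Every $i\in\mathcal M_1\setminus\mathcal I$ has $\alpha_i>p/2\ge d^{-1/16}/2$. ∎

**Lemma 12** $\sum_{i\in\mathcal M_1}\lambda_i=\tilde\Omega(d)$.

**Proof** At time $\hat t$, the mean loss on $\bar{\mathcal M}_2$ is at most $\epsilon N/(0.4d)\le5/16<\ell(1/2)$. By Jensen's inequality, the mean margin there is at least $1/2$. With $\Psi=\sum_{i\in\bar{\mathcal M}_2}\psi_i(U_{\hat t})$, Lemma 9(a) and (d) give
$$0.2d\le\langle\Psi,U_0+\bar U-\tilde U\rangle\le o(d)+\tilde O\Big(\sum_{i\in\mathcal M_1}\lambda_i+F\Big).$$
The claim follows because $F=\tilde O(d^{11/24})$. ∎

### C.3. Generalization: Lower Bound

Let $\hat w=w(U_{\hat t})$. By Lemma 9(b),
$$\hat w=w(U_0)+\sum_{i\in\mathcal M_1}(\lambda_i'-\nu_i')\,\xi_i,\qquad\lambda_i/5\le\lambda_i'\le\lambda_i,\qquad0\le\nu_i'\le\nu_i.$$
Take $h$ from Lemma 8(d). Using $1\le s_i\le\tilde O(1)$ and Lemmas 9(e), 11 and 12, we obtain
$$\sqrt d\,\langle\hat w,w^\star\rangle\ge\tfrac15\sum_{i\in\mathcal M_1}\lambda_i-\tilde O(F)-\sqrt d=\tilde\Omega(d),$$
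$$\sqrt d\,|\langle\hat w,w^\star-h\rangle|\le\tilde O\Big(\sum_{i\in\mathcal M_1\setminus\mathcal I}\lambda_i+F\Big)+5\sqrt d=\tilde O(d^{15/16}).$$
Thus $\langle\hat w,h\rangle=(1+o(1))\langle\hat w,w^\star\rangle>0$. Since $h\perp w^\star$ and $\|h\|\le4$, the component $\hat w^\perp$ of $\hat w$ orthogonal to $w^\star$ satisfies $\|\hat w^\perp\|\ge\langle\hat w,w^\star\rangle/5$.

For a fresh $\xi$, we have
$$\sqrt d\,\langle\hat w,\xi\rangle=s\langle\hat w,w^\star\rangle+\|\hat w^\perp\|Z,$$
where $Z$ is standard normal and independent of $s$. This is negative on the event $\{s\le2,\ Z<-10\}$. Write the probability of that event as $2c$, so that $c>0$ is absolute.

The identity $\sigma(a)-\sigma(-a)=a$ shows that the final network satisfies
$$f_W(\xi)-f_W(-\xi)=\langle\hat w,\xi\rangle.$$
When this is negative, $yf_W(y\xi)<0$ for at least one of the two labels. The label is uniform and independent of $\xi$, and the $\mathcal Q$ feature is absent with probability $p$. Hence $\operatorname{Err}(U_{\hat t})\ge cp$.

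### C.4. Generalization: Upper Bound

Write $U_{\hat t}=(W,V)$ and $K=q/(32\epsilon)$. Since $\epsilon\le p/4\le q/32$, we have $K\ge1$.

**Lemma 13** *Each of $f_V(z)$, $-f_V(z+\zeta)$ and $-f_V(z-\zeta)$ is at least $K$.*

**Proof** Suppose this fails in direction $v$. By Lemma 8(b), the fraction of examples with $\xi_i=0$, $v_i=v$ and $\alpha_i\le1/K$ is at least $8\epsilon-d^{-1/3}\ge7\epsilon$. Each has loss at least $\ell(1)>0.3$, contradicting $\hat L\le\epsilon$. ∎

Let $H=|f_W(y\xi)|$ for a fresh $\mathcal P$ feature. As $\sigma$ is $1$-Lipschitz, $H\le|f_{W_0}(y\xi)|+\|(W-W_0)\xi\|$. Since $\mathbb E\xi\xi^T\preceq4I_d/d$, Lemmas 9(e) and 10 give $\mathbb EH^2=O(\log^2d)$.

A test example without the $\mathcal Q$ feature has loss at most $1+H$. By Lemma 13, one with the $\mathcal Q$ feature has loss at most $\ell(\alpha K-H)$, where $\alpha$ is independent of $H$. Using $\int_{-H}^\infty\ell\le1+H+H^2/2$, we conclude that
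$$L(U_{\hat t})\le p(1+\mathbb EH)+\frac1K\,\mathbb E\big[1+H+H^2/2\big]=O(p\log d+\epsilon\log^2d)=O(p\log^2d).$$
This completes the proof of Theorem 4. ∎

## Appendix D. Proof of Proposition 6

For a $V$-neuron with $u_j<0$, track the three numbers $n_j(v)=\sqrt m\,\langle V_j,v\rangle/\eta_1$, where $v\in\{z,z\pm\zeta\}$. W.h.p. they all start at $o(1)$, uniformly in $j$.

W.h.p. the initial outputs on the sample are also $o(1)$. They remain so during the first three steps, because $\eta_1=o(1)$ and $\|\psi_i\|^2\le2$. These steps therefore use the rate $\eta_1$ and have $c_{t,i}=\frac12+o(1)$.

By Lemma 8(b), with probability $\Omega(1)$ the first three steps have no flips and select the following examples, in order:

1. direction $z+\zeta$ with $\alpha\in[0.1,0.2]$;
2. direction $z-\zeta$ with $\alpha\in[0.1,0.2]$;
3. direction $z$ with $\alpha\in[0.9,1]$.

All inner products between these directions are $1+o(1)$. So if neuron $j$ is active in one of these steps, all three $n_j(v)$ change by $-y\alpha/2+o(1)$.

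A neuron initially inactive on both $z\pm\zeta$ is inactive on their average $z$, and never moves. Every other neuron with $u_j<0$ is active in at least one of the first two steps. After them, its three numbers lie in $[0.05-o(1),\,0.2+o(1)]$. It is then active in the third step, which subtracts at least $0.45-o(1)$ from each. It is now inactive on all three directions and never moves again.

Consequently $f_V\ge0$ on all three directions for every $t\ge3$. Each negative example with $\xi=0$ then has loss at least $\log2$. Thus $L(U_t)\ge(q/2)\log2$ and $\hat L(U_t)\ge(q/2-o(1))\log2>\epsilon_2$ for all $t\ge3$, and the algorithm never stops. ∎
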